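# The Exact Range of Penalty Decay for Bounded SUN-DSBO Trajectories on Tame Nonconvex Bilevel Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

SUN-DSBO is a single-loop penalty method for decentralized stochastic bilevel optimization with a nonconvex lower level. It gives the upper-level objective a vanishing weight. We determine when this fading signal still governs the iterates, for step sizes of order $k^{-a}$ and weights of order $k^{-p}$. The objectives are assumed smooth and tame (for example, analytic or semialgebraic), and the noise has locally bounded moments of all orders.

If $0<p<a$ and $a+p\le1$, then almost surely on bounded trajectories the upper-level value converges and every cluster point is stationary. Stationarity is a necessary optimality condition that equals the KKT condition at regular feasible points and can be weaker elsewhere. No convexity, Polyak–Łojasiewicz condition or constraint qualification is assumed. For every other pair of positive exponents the conclusion fails on some problem. If the upper-level objective is coercive on the feasible set, a sufficiently accurate warm start with small initial parameters gives boundedness and feasible cluster points with high probability. The results are asymptotic.

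## 1 Introduction

In decentralized stochastic bilevel optimization, $n$ agents on a network solve

$$\min_{x,y}\ F(x,y)=\frac1n\sum_{i=1}^nf_i(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'}\ G(x,y')=\frac1n\sum_{i=1}^ng_i(x,y'),$$

with each agent sampling gradients of its own $f_i$ and $g_i$. For nonconvex $G(x,\cdot)$, Ma, Wang, Yao and Zhang (2026) relax the problem to

$$\min_{z=(x,y)}F(z)\quad\text{s.t.}\quad z\in Z:=\{\nabla_yG=0\}.\tag{1}$$

Throughout, "feasible" refers to (1). Their method, SUN-DSBO, descends $\Psi_{\mu_k}=\mu_kF+P$, where $P\ge0$ vanishes exactly on $Z$ and $\mu_k\to0$. They bound the average of $\mathbb E\|\nabla\Psi_{\mu_k}\|^2$.

This residual also tends to zero if the iterates rest at an arbitrary feasible point, whatever $F$ is. Meanwhile the gradient noise does not fade with $\mu_k$. This raises the question:

*For which schedules does the method keep optimizing the upper level, when the lower level may be degenerate?*

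### 1.1 First attempt: rescaling the residual

The natural remedy is to divide the residual by $\mu_k$. But steps of size $\lambda_k$ produce gradient fluctuations of order $\sqrt{\lambda_k}$, so this needs $\mu_k\gg\sqrt{\lambda_k}$. With step exponent $1/2$, that is the range $p<1/4$ of Ma et al.

Below this noise floor, one must show that the fluctuations of $\nabla P$ cancel over time, although they are much larger than $\mu_k\nabla F$. Near a nondegenerate manifold of minimizers, one can do so by projecting smoothly onto the manifold. In general $Z$ has singularities, $P$ has degenerate directions, and no such projection is available.

### 1.2 Main contributions

Let $\lambda_k\asymp k^{-a}$ and $\mu_k\asymp k^{-p}$. The following hold for smooth tame objectives and noise with locally bounded moments of all orders, with or without gradient tracking.

- **Convergence.** If $0<p<a$ and $a+p\le1$, then almost surely on bounded trajectories $F$ converges and all cluster points are stationary in the sense of Definition 1 (Theorem 1). At $a=1/2$ this covers every $p<1/2$. For almost every linear perturbation of $F$, bounded trajectories converge to a single point.
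- **Boundedness and feasibility.** Both hold with high probability after a warm start with small initial parameters, if $F$ is coercive on $Z$ (Theorem 2).
- **Sharpness.** Outside this range, the conclusion fails on a problem with a strongly convex scalar lower level (Theorem 3).

**Related works.** The Moreau envelope penalty is due to Liu et al. (2024); see also Kwon et al. (2023). Alcantara et al. (2026) obtain deterministic KKT guarantees for a relaxed constraint under a constraint qualification. Ahmadi et al. (2026) and Cortild et al. (2026) bound stationarity residuals for stochastic simple bilevel problems. Cao et al. (2026) prove almost sure stationarity along a subsequence for a pessimistic model.

Selection by a vanishing term is classical for convex problems (Attouch and Czarnecki, 2010). Katzenberger (1991) and Li et al. (2022) describe noisy motion along nondegenerate manifolds. For a single tame objective, convergence is studied by Davis et al. (2020) and Dereich and Kassing (2021), and through quantitative stratifications by Lai and Song (2025) and Chzhen and Schechtman (2026). Here the behavior of $F$ is decided on a second, slower time scale and on a singular set. We know of no earlier almost sure result in that setting.

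## 2 The method

### 2.1 Preliminaries

Let $\nabla G$ be $L$-Lipschitz and $\gamma<1/(2L)$. Define

$$V_\gamma(z)=\min_\theta\Big\{G(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma}\Big\},$$

with minimizer $\theta^*(z)$. For $v=(z,\theta)\in\mathbb R^N$, put

$$P(z)=G(z)-V_\gamma(z),\qquad Q(v)=G(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma}-V_\gamma(z),\qquad \mathcal L=P-Q.$$

Then $P,Q\ge0$ and $Z=\{P=0\}$. SUN-DSBO performs descent in $z$ and ascent in $\theta$ on $\mu_kF+\mathcal L$. We also regard $F$ and $P$ as functions of $v$.

Minimizers of (1) need not have multipliers, so we define stationarity through vector fields.

**Definition 1.** Let $\nabla P(z^*)=0$, $c_*=P(z^*)$ and $v^*=(z^*,\theta^*(z^*))$. A Lipschitz vector field $X$ near $v^*$ is *admissible* if, for some constant $C$,

$$|\langle X,\nabla\mathcal L\rangle|\le C\,(|P-c_*|+Q).\tag{2}$$

The point $z^*$ is *stationary* if $\langle X(v^*),\nabla F(v^*)\rangle=0$ for every admissible $X$.

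### 2.2 The algorithms

Agent $i$ holds $v_i^k=(x_i^k,y_i^k,\theta_i^k)$ for $k\ge k_0$. With $\hat\nabla$ denoting sampled gradients, it evaluates at $v_i^k$

$$\hat D_i^k=\begin{pmatrix}\mu_k\hat\nabla_xf_i(x,y)+\hat\nabla_xg_i(x,y)-\hat\nabla_xg_i(x,\theta)\\ \mu_k\hat\nabla_yf_i(x,y)+\hat\nabla_yg_i(x,y)-(y-\theta)/\gamma\\ \hat\nabla_yg_i(x,\theta)+(\theta-y)/\gamma\end{pmatrix}.$$

It then updates

$$v_i^{k+1}=\sum_jw_{ij}\big(v_j^k-\lambda_k\,\mathrm{diag}(cI_z,I_\theta)\,D_j^k\big).$$

SUN-DSBO-SE takes $D_i^k=\hat D_i^k$. SUN-DSBO-GT takes $D_i^k=\sum_jw_{ij}(D_j^{k-1}+\hat D_j^k-\hat D_j^{k-1})$, initialized at zero. We write $v^k=(z^k,\theta^k)$ for the average over agents.

## 3 Theoretical analysis

### 3.1 General assumptions

**Assumption 1 (Smoothness).** All $\nabla f_i,\nabla g_i$ are $L$-Lipschitz, $0<\gamma<1/(2L)$ and $0<c<1/5$.

**Assumption 2 (Oracle).** Given the past, sampled gradients are unbiased. Each moment of their errors is bounded uniformly over each bounded set of query points.

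**Assumption 3 (Network).** The matrix $W=(w_{ij})$ is symmetric and doubly stochastic, with $\rho=\|W-\mathbf 1\mathbf 1^\top/n\|<1$.

**Assumption 4 (Tameness).** The restrictions of $F$ and $G$ to closed balls are definable in one polynomially bounded o-minimal structure.

**Assumption 5 (Schedules).** The numbers $k^a\lambda_k$ and $k^p\mu_k$ lie between two positive deterministic constants, where $a,p>0$. The schedules are shared by all agents and may depend on the past.

Assumption 2 holds for mini-batches from finite sums of $C^1$ losses. Assumption 4 holds for all real analytic and all semialgebraic functions. Assumption 5 allows step decay and nonmonotone schedules.

### 3.2 Theoretical results

We first explain what stationarity means.

**Proposition 1.** Let Assumptions 1 and 4 hold.

(a) Every local minimizer of (1) is stationary.

(b) Call $z^*\in Z$ *regular* if the Hessian of $G$ is Lipschitz near $z^*$ and the Jacobian $J$ of $\nabla_yG$ has constant rank there. A regular point is stationary if and only if it satisfies the KKT condition $\nabla F(z^*)\in\operatorname{range}J(z^*)^\top$.

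(c) The critical points of $P$ in any closed ball split into finitely many $C^1$ manifolds, depending only on $G$ and $\gamma$, such that each stationary point is critical for $F$ on its manifold. In particular, $F$ has finitely many stationary values on the ball.

(d) For almost every $b$, the objective $F+\langle b,z\rangle$ has finitely many stationary points in each bounded set.

**Theorem 1 (Convergence).** Let Assumptions 1–5 hold with

$$0<p<a,\qquad a+p\le1.\tag{3}$$

For either algorithm, almost surely on the event $\sup_{i,k}\|v_i^k\|<\infty$:

1. $\max_i\|v_i^k-v^k\|\to0$ and $\theta^k-\theta^*(z^k)\to0$.
2. $P(z^k)$ converges to a critical value $P_\infty$ of $P$. If $P_\infty=0$, then $\|\nabla_yG(z^k)\|^2=o(\mu_k)$.
3. $F(z^k)$ converges, and every cluster point of $(z^k)$ is stationary.
4. If each bounded set contains finitely many stationary points, as in Proposition 1(d), then all agents converge to one point.

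If $P$ has no infeasible critical points, then $P_\infty=0$. The next theorem needs neither this hypothesis nor an assumption of boundedness.

**Theorem 2 (Warm start).** Let Assumptions 1–5 and (3) hold, and let $F$ have bounded sublevel sets on $Z$. For all $R_0,\varepsilon>0$ there are $k_*,\delta>0$ with the following property. Suppose all agents start at an index $k_0\ge k_*$ from $(x^0,y^0,y^0)$, where

$$\|z^0\|\le R_0,\qquad\|\nabla_yG(z^0)\|^2\le\delta k_0^{-p}.$$

Then with probability at least $1-\varepsilon$ the iterates are bounded and the conclusions of Theorem 1 hold with $P_\infty=0$.

**Theorem 3 (Sharpness).** Let $a,p>0$ violate (3), and take $\lambda_k=k^{-a}$ and $\mu_k=k^{-p}$. There are a single-agent finite-sum problem satisfying Assumptions 1–4, with strongly convex lower level, and a starting point such that the iterates are bounded and the conclusion of Theorem 1 fails almost surely.

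## 4 Conclusion

Under Assumptions 1–5, the triangle (3) is exactly the range in which bounded SUN-DSBO trajectories are guaranteed to approach the stationary set.

The guarantee has limits. The proof uses compactness and gives no rate for $F$. It treats diminishing steps, whereas Ma et al. fix a horizon. At singular points stationarity can be weaker than the KKT condition, and it places no condition on $F$ where all admissible fields vanish. Finally, the lower-level guarantee is first-order stationarity, as in (1).

# Appendix

## A Proof sketch

**Main challenge.** The upper level acts over times $t=\sum\lambda_j$ of order $1/\mu$. The usual descent lemma allows noise to raise the energy by about $\lambda t$, which exceeds the signal $\mu$ when $\mu\ll\sqrt\lambda$. Lemma 6 replaces the factor $t$ by a small power $t^\beta$.

**Key steps.** We test the recursion against Lipschitz vector fields that almost annihilate $\nabla\mathcal L$. Lipschitz stratifications supply these fields, and dyadic summation as in Young (1936) controls their variation along the trajectory.

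If the improved estimate failed, we could rescale the worst time window, in the manner of Simon (1997). The limit would obey a gradient equation along strata while violating the corresponding energy inequality. Lemma 2 excludes this.

The same rescaling shows that the penalty gap is $o(\mu_k)$. A level-crossing argument from stochastic approximation (Benaïm, 1999; Davis et al., 2020) finishes the proof.

## B Proofs of Proposition 1 and Theorems 1 and 2

### B.1 Notations

Put

$$E=P+Q,\qquad g^2=\|\nabla P\|^2+\|\nabla_\theta Q\|^2,$$

$$A=\mathrm{diag}(I_z/c,-I_\theta),\qquad\mathcal K=\{u:\|u_\theta\|^2\le5\|u_z\|^2\}.$$

The function $Q(z,\cdot)$ is strongly convex with modulus $\sigma=1/\gamma-L$. The map $\nabla_\theta Q$ is $L'$-Lipschitz in $z$, and $\nabla_zQ$ is $L'$-Lipschitz in $\theta$, where $L'^2=L^2+\gamma^{-2}\le5\sigma^2$. Hence $\theta^*$ is $\sqrt5$-Lipschitz, $P$ and $Q$ have Lipschitz gradients, and $\|\nabla_zQ\|^2\le5\|\nabla_\theta Q\|^2$. Since $P(z)=Q(z,y)$,

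$$Q\asymp\|\theta-\theta^*\|^2\asymp\|\nabla_\theta Q\|^2,\qquad P\asymp\|y-\theta^*\|^2\asymp\|\nabla_yG\|^2.\tag{4}$$

Also $\|\nabla E\|+\|\nabla\mathcal L\|\le Cg$. Because $c<1/5$, there is $c_0>0$ with

$$\begin{aligned}\langle\nabla E,A^{-1}\nabla\mathcal L\rangle&=c\|\nabla P\|^2-c\|\nabla_zQ\|^2+\|\nabla_\theta Q\|^2\ge c_0g^2,\\ \langle u,Au\rangle&\ge c_0\|u\|^2\quad(u\in\mathcal K).\end{aligned}\tag{5}$$

Fix a closed ball $B\subset\mathbb R^N$ of radius $R$ about the origin. Constants may depend on $R$ and the data, but not on $k$ or the trajectory. When constructing vector fields, we multiply $E$ and $Q$ by a semialgebraic $C^2$ cutoff equal to one near $B$, so that they are globally definable.

We use cell decomposition, uniform finiteness, the monotonicity theorem and the definable Sard theorem (van den Dries and Miller, 1996). In particular,

$$\mathcal C=\{0\}\cup E(B\cap\{g=0\})$$

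is finite. The *tangent cone* of a set $M$ at $q$ is generated by the limits of $(q'-q)/\|q'-q\|$ as $q'\to q$ in $M$.

### B.2 Preliminary lemmas

We use the following published result. Existence with uniform constants is due to Nguyen and Valette (2016) and Halupczok and Yin (2018). The two listed properties are the standard ones of Lipschitz stratifications (Mostowski, 1985; Parusiński, 1994).

**Fact (Lipschitz stratification in families).** Let $Y_\pi$ be a uniformly bounded family of compact $D$-dimensional sets, definable in a polynomially bounded o-minimal structure. There are definable families of closed sets

$$\emptyset=S_\pi^{-1}\subset S^0_\pi\subset\dots\subset S^D_\pi=Y_\pi$$

such that each stratum $S_\pi^j\setminus S_\pi^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. Let $\mathsf P(q)$ be the orthogonal projection onto the tangent space of the stratum of $q$, and let $d_j(q)=\min\{1,\operatorname{dist}(q,S_\pi^{j-1})\}$. For a constant $C$ independent of $\pi$:

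- The matrix field $d_j\mathsf P$ is $C$-Lipschitz on $S^j_\pi$.
- A vector field on $S_\pi^j$ that is tangent to the strata, with supremum norm and Lipschitz constant at most $1$, extends to such a field on $Y_\pi$ with both bounds at most $C$.

The next lemma extracts what we need. Estimates like (a) go back to Parusiński (1994).

**Lemma 1.** Let $\psi^1_\pi,\psi^2_\pi$ be definable families of $C^1$ functions on $\mathbb R^D$, and let $\square=[-1,1]^D$. There are definable families of nested, uniformly bounded compact sets $S^j_\pi\subset\mathbb R^{D+1}$, and uniformly bounded, uniformly Lipschitz matrix fields $\Pi_\pi^j$ on $\square$, for $0\le j\le D$, with these properties.

(a) Each column $X$ of $\Pi^j_\pi$ satisfies $|\langle X,\nabla\psi^i_\pi\rangle|\le C|\psi_\pi^i|$ for $i=1,2$.

(b) Suppose that along a sequence of parameters, $S^j_\pi\to S^j$ in the Hausdorff sense and $\Pi^j_\pi\to\Pi^j$ uniformly. Then the *layers*

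$$M^j=\{q\in\square:(q,0)\in S^j\setminus S^{j-1}\}$$

partition $\square$, and the tangent cone of $M^j$ at $q\in M^j$ lies in the range of $\Pi^j(q)$.

By compactness, every sequence of parameters has a subsequence as in (b). Empty sets are allowed.

*Proof.* Statement (a) is unchanged when $\psi_\pi^i$ is multiplied by a positive number. We may therefore assume $|\psi_\pi^i|,\|\nabla\psi_\pi^i\|\le1$ on $\square$. Apply the Fact to the union $Y_\pi$ of the graphs of $0,\psi^1_\pi,\psi^2_\pi$ over $\square$. Extend the columns of $d_j\mathsf P$ from $S^j_\pi$ to obtain a matrix field $\tilde\Pi^j_\pi$ on $Y_\pi$.

On a dense subset of each graph, the tangent space of the graph is that of the top stratum. By continuity, each column $(X,X')\in\mathbb R^D\times\mathbb R$ is tangent to all three graphs. For $\psi=\psi_\pi^i$ this means

$$X'(q,0)=0,\qquad X'(q,\psi(q))=\langle X(q,\psi(q)),\nabla\psi(q)\rangle.$$

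The two base points are $|\psi(q)|$ apart, so $|\langle X(q,0),\nabla\psi(q)\rangle|\le C|\psi(q)|$. Define $\Pi^j_\pi(q)$ by deleting the zero last row of $\tilde\Pi^j_\pi(q,0)$. This proves (a).

For (b), identify $q\in M^j$ with $(q,0)$. Points of $S^j_\pi$ approach $q$, while $S_\pi^{j-1}$ stays away. Thus $\tilde\Pi^j_\pi(q)$ converges to a positive multiple of the projection onto a $j$-dimensional space $T$.

Fix $\delta\in(0,1)$. For small $r$ and late parameters, $S^j_\pi$ is a closed submanifold of the open ball $B(q,5r)$, and its tangent planes have slope at most $\delta$ over $T$. By lifting segments, each of its points in $B(q,r)$ lies on a $\delta$-Lipschitz graph, contained in $S^j_\pi$, over the radius-$r$ disc of $q+T$.

Distinct graphs give distinct isolated points of $S^j_\pi\cap(q+T^\perp)$, so uniform finiteness bounds their number. Passing to the limit, $S^j$ is covered near $q$ by finitely many $\delta$-Lipschitz graphs. Only those through $q$ contribute to its tangent cone. Since $\delta$ is arbitrary, that cone lies in $T$. ∎

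A *path with downward jumps* is a map $q=(w,e)$ from a compact interval to $\mathbb R^N\times\mathbb R$ such that:

- $w$ is continuous and its increments lie in $\mathcal K$;
- $e$ has one-sided limits, with $e(s-)\ge e(s)\ge e(s+)$.

Such a path has countably many discontinuities. The next proof adapts Zygmund's monotonicity argument (see Saks, 1937).

**Lemma 2.** Let $q$ be a path with downward jumps in a set partitioned into finitely many pieces. Suppose that for all but countably many $s$, every $(u,\eta)$ in the tangent cone at $q(s)$ of its piece satisfies

$$\lim_{s'\downarrow s}\Big\langle u,A\frac{w(s')-w(s)}{s'-s}\Big\rangle=-\eta.\tag{6}$$

Then for all $s_1<s_2$,

$$e(s_2)-e(s_1)+c_0\frac{\|w(s_2)-w(s_1)\|^2}{s_2-s_1}\le0.$$

*Proof.* It suffices to show that

$$\chi(s)=e(s)+c_0\big(2\langle\zeta,w(s)\rangle-\|\zeta\|^2s\big)-\delta s$$

is nonincreasing for all $\zeta\in\mathbb R^N$ and $\delta>0$. Suppose $\chi(s_1)<\chi(s_2)$. For $b$ strictly between these values, let

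$$s_b=\sup\{s\in[s_1,s_2]:\chi(s)\le b\}.$$

Since $\chi$ jumps only downward, $\chi(s_b)=b$. Hence $b\mapsto s_b$ is strictly increasing.

Discard the exceptional times and the discontinuities. Uncountably many remaining $s_b$ are mapped into one piece. An uncountable set of reals contains a point that is a limit from the right of its other points. We obtain $s_\nu\downarrow s$, all mapped into that piece, with $\chi(s_\nu)>\chi(s)$. Writing $\Delta$ for increments from $s$ to $s_\nu$, this gives

$$\frac{\Delta e}{\Delta s}+c_0\Big\|\frac{\Delta w}{\Delta s}\Big\|^2>\delta.\tag{7}$$

In particular $\Delta q\neq0$. Pass to a subsequence with $\Delta q/\|\Delta q\|\to(u,\eta)$ and $\|\Delta q\|/\Delta s\to\omega\in[0,\infty]$. The unit vector $(u,\eta)$ lies in the tangent cone, and $u\in\mathcal K$.

If $u=0$, then (6) gives $\eta=0$, which is impossible. So $\langle u,Au\rangle>0$, and (6) gives $\omega\langle u,Au\rangle=-\eta$ with $\omega$ finite. The left side of (7) then tends to $\omega^2(c_0\|u\|^2-\langle u,Au\rangle)\le0$, a contradiction. ∎

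**Proof of Proposition 1.** (a) Let $X$ be admissible at a feasible point, and set $T(z)=X_z(z,\theta^*(z))$. Both $Q$ and $\nabla Q$ vanish on the graph of $\theta^*$, so $|\langle T,\nabla P\rangle|\le CP$. By Grönwall's inequality, the flow of $T$ preserves $Z$ in both time directions. Thus $\langle T,\nabla F\rangle=0$ at a local minimizer.

(b) Preservation of $Z$ gives $J(z^*)T(z^*)=0$, so the KKT condition implies stationarity. Conversely, let $u\in\ker J(z^*)$, and let $T(z)$ be its projection onto $\ker J(z)$. By constant rank, $T$ is Lipschitz. For $X=(T_x,T_y,T_y)$,

$$\langle X,\nabla\mathcal L\rangle=\langle T,\nabla G(x,y)-\nabla G(x,\theta)\rangle=\langle JT,y-\theta\rangle+O(\|y-\theta\|^2).$$

This is $O(P+Q)$ by (4). So $X$ is admissible, and stationarity gives $\nabla F(z^*)\perp\ker J(z^*)$.

(c) For $c_*\in\mathcal C$, apply Lemma 1 to the single pair $E(2R\,\cdot)-c_*$ and $Q(2R\,\cdot)$. Since $\mathcal L=E-2Q$, we get:

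> $(*)$ The ball $B$ has a finite definable partition such that each vector in the tangent cone of a piece, at one of its points, is the value there of a Lipschitz field satisfying (2).

Take $R$ so large that $B$ contains the graph of $\theta^*$ over the given ball. Decompose the critical set into $C^1$ cells $M$ on which $P$ is constant, $\theta^*$ is $C^1$, and its graph stays in one piece. By $(*)$, stationary points of $M$ are critical for $F|_M$. The definable Sard theorem gives finitely many values.

(d) The definable set $\{(z,b):z\in M,\ \nabla F(z)+b\perp T_zM\}$ has the same dimension as $b$-space. Its fiber over almost every $b$ is therefore finite. Take a countable union over cells and balls. ∎

### B.3 Convergence analysis

Assume (3), which implies $p<1/2$. Choose $\beta\in(0,1)$ with $p(1+\beta)<a$, and set

$$m_k=k^{-p},\qquad\Theta_k=m_k^{1+\beta},\qquad t_{il}=\sum_{j=i}^{l-1}\lambda_j.$$

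Since $a+p\le1$, there is $s_0\in(0,1]$ with $t_{k,2k}\ge s_0/m_k$.

In both algorithms, $D_i^k$ and $\hat D_i^k$ have the same average. Therefore

$$A(v^{k+1}-v^k)=-\lambda_k\big(\nabla\mathcal L(v^k)+b^k+\xi^k\big),\tag{8}$$

where $\xi^k$ is conditionally centered and

$$\|b^k-\mu_k\nabla F(v^k)\|\le C\max_i\|v_i^k-v^k\|.$$

**Test fields.** For $\pi=(\bar v,\bar e,r,h)$ with $r,h>0$, apply Lemma 1 with $D=N+1$ to

$$\psi^1_\pi(w,e)=\frac{E(\bar v+rw)-\bar e}{h}-e,\qquad\psi^2_\pi(w,e)=Q(\bar v+rw).$$

Let $\mathcal P_k$ consist of the parameters with all coordinates in $k^{-2}\mathbb Z\cap[-k,k]$, together with $(0,c_*,2R,1/\nu)$ for $c_*\in\mathcal C$ and integers $1\le\nu\le k$. Let $\mathcal X_k$ consist of three kinds of fields:

1. The constant coordinate fields.
2. The first $N$ components of each column of $v\mapsto\Pi^j_\pi((v-\bar v)/r,e)$, for $\pi\in\mathcal P_k$ and $e\in k^{-1}\mathbb Z\cap[-1,1]$, extended by zero.
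3. For each $c_*\in\mathcal C$, the first $k$ members of a fixed sequence that is uniformly dense among the Lipschitz fields on $B$ that are bounded by one and satisfy (2).

These fields are deterministic and uniformly bounded, and $|\mathcal X_k|$ is polynomial in $k$.

A *good run* is a finite or infinite stretch of (8) in $B$ on which $\|b^j-\mu_j\nabla F(v^j)\|\le\Theta_j$ and

$$\Big|\sum_{j=i}^{l-1}\lambda_j\langle X(v^j),\xi^j\rangle\Big|\le\sqrt{\Theta_kt_{il}/\log k}\qquad(X\in\mathcal X_k)\tag{9}$$

for all of its indices $k\le i\le l\le2k$. Such a triple is a *window* if also $t_{il}\le1/m_k$. We consider only large $k$. A sequence of windows may come from different good runs.

**Lemma 3 (Runs are good).** Let $T$ be the first index at which some agent leaves $B$. Almost surely on $\{T=\infty\}$, a tail of the trajectory is good and the consensus error tends to zero.

If the agents start from a common point of $B$, then with probability $1-O(1/k_0)$ the whole trajectory before $T$ is good. On that event, all consensus errors and steps up to $T$ are uniformly $o(1)$ as $k_0\to\infty$.

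*Proof.* Write $\Theta_k=k^{-a+3\varsigma}$ with $\varsigma>0$. By Burkholder's inequality, the sum in (9), stopped at $T$, has $L^s$ norm at most $C_sk^{-a}\sqrt{l-i}$ for every $s\ge2$. For large $k$, the right side of (9) is at least $k^{\varsigma-a}\sqrt{l-i}$.

Take $s$ large and use a union bound. With probability $1-O(k^{-2})$, (9) holds for this $k$ before $T$, and all oracle errors at step $k<T$ are at most $k^\varsigma$.

On these events $\|\hat D_i^k\|=O(k^\varsigma)$. Mixing contracts disagreement by $\rho$. Summing geometric series gives first $\|D_i^k\|=O(k^\varsigma)$, and then

$$\max_i\|v_i^k-v^k\|=O(k^{\varsigma-a})=o(\Theta_k).$$

Initial disagreement and finitely many exceptional steps contribute only geometrically decaying terms. The first claim follows from the Borel–Cantelli lemma, and the second by summing over $k\ge k_0$. ∎

The remaining lemmas are deterministic. On a window, write $m=m_k$, $\Theta=\Theta_k$, $t=t_{il}$, $\Delta v=v^l-v^i$ and $\Delta E=E(v^l)-E(v^i)$. Sums run over $i\le j<l$.

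**Elementary estimates.** Every window satisfies

$$\Delta E+C^{-1}\sum\lambda_jg(v^j)^2\le C\Theta(1+t),\tag{10}$$

$$\|\Delta v\|^2\le Ct\sum\lambda_jg(v^j)^2+C\Theta t^2+C\Theta t/\log k.\tag{11}$$

Estimate (11) follows from (8), (9), the Cauchy–Schwarz inequality and $\|b^j\|^2\le Cm^2\le C\Theta$.

For (10), first let $t$ be at most a small constant, and put $M=\max_j\|v^j-v^i\|$. Partial sums of $\lambda_j(b^j+\xi^j)$ are $O(\sqrt{\Theta t})$, so

$$M\le C\big(tg(v^i)+tM+\sqrt{\Theta t}\big),\qquad\Delta v=-tA^{-1}\nabla\mathcal L(v^i)+O(tM+\sqrt{\Theta t}).$$

Absorb $tM$ in the first inequality. Smoothness and (5) then give $\Delta E\le-\frac{c_0}2tg(v^i)^2+C\Theta$, while $\sum\lambda_jg(v^j)^2\le Ctg(v^i)^2+C\Theta$. A general window splits into $O(1+t)$ such windows, which proves (10).

By (10) and (11), we can fix $c_1\in(0,c_0/2]$ such that

$$\Delta E+c_1\frac{\|\Delta v\|^2}{1+t}\le C\Theta(1+t).\tag{12}$$

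For a given run and $k$, let $H_k$ be the least number $H\ge1$ such that all windows with this $k$ satisfy

$$\Delta E+c_1\frac{\|\Delta v\|^2}{1+t}\le H\,\Theta(1+t)^\beta.\tag{13}$$

The main task is to bound $H_k$.

**Lemma 4 (Testing the recursion).** Consider a window with $t\ge1$, and let $X\in\mathcal X_k$ be $\Lambda$-Lipschitz on its iterates. Then

$$\Big|\langle X(v^i),A\Delta v\rangle+\sum\lambda_j\langle X(v^j),\nabla\mathcal L(v^j)+b^j\rangle\Big|\le\sqrt{\Theta t}+C\Lambda t\big(|\Delta E|+H_k\Theta t^\beta\big).$$

*Proof.* By (8) and (9), it suffices to bound

$$\mathcal R(i,l)=\sum_{j=i}^{l-1}\langle X(v^j)-X(v^i),A(v^{j+1}-v^j)\rangle.$$

This vanishes for a single step, and

$$\mathcal R(i,l)=\mathcal R(i,j)+\mathcal R(j,l)+\langle X(v^j)-X(v^i),A(v^l-v^j)\rangle.$$

Bisect the index interval repeatedly. We get $|\mathcal R|\le C\Lambda\sum_\nu V_\nu$, where $V_\nu$ is the sum of squared displacements over the pieces of generation $\nu$. There are $O(\log k)$ generations. Generation $\nu$ has at most $2^\nu$ pieces, each of duration $O(\tau_\nu)$ with $\tau_\nu=2^{-\nu}t$.

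If $\tau_\nu\ge1$, apply (13) to each piece and telescope the energies:

$$V_\nu\le C\big(\tau_\nu|\Delta E|+tH_k\Theta\tau_\nu^\beta\big).$$

If $\tau_\nu<1$, apply (11) to each piece and (10) to the whole window:

$$V_\nu\le C\tau_\nu(|\Delta E|+\Theta t)+C\Theta t/\log k.$$

Summing over $\nu$ proves the lemma. ∎

**Lemma 5 (Rescaled limits).** Consider windows with $k\to\infty$ and durations $\tau\to\infty$, and parameters $\pi=(\bar v,\bar e,r,h)\in\mathcal P_k$. Assume that

$$\tau h/r^2\to\alpha\in(0,\infty),\qquad H_k\Theta\tau^\beta=O(h),$$

and that the points

$$\big((v^j-\bar v)/r,\ (E(v^j)-\bar e)/h\big)$$

lie in $\frac12\square$. View these points as a step function of $s=t_{ij}/\tau\in[0,1]$.

Along a subsequence, the step functions converge pointwise to a path $q=(w,e)$ with downward jumps, and the data of Lemma 1 converge. At each continuity point $s<1$, every $(u,\eta)$ in the tangent cone at $q(s)$ of its layer satisfies

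$$\limsup_{s'\downarrow s}\Big|\Big\langle u,A\frac{w(s')-w(s)}{s'-s}\Big\rangle+\alpha\eta\Big|\le C\|u\|\limsup H_k^{-1/2}.\tag{14}$$

Here $C$ may depend on the sequence.

*Proof.* The hypotheses give $\Theta/h\to0$. Using (4), (10) and $\tau\le1/m$, we have

$$\frac{\sqrt{\Theta\tau}}r\to0,\qquad\frac{\sum\lambda_jQ(v^j)}{r^2}\le C\frac{h+\Theta\tau}{\tau h}\to0,\qquad\frac{\tau^2m^2}{r^2}\le C\frac{\Theta\tau^\beta}h\le\frac C{H_k}.\tag{15}$$

*Compactness.* By (13), the rescaled increments satisfy

$$\|\Delta w\|^2\le C(\Delta s+o(1)),\qquad\Delta e\le C(\Delta s+o(1))^\beta.$$

So along a subsequence the first components converge uniformly to a continuous $w$. By (15), $(\theta-\theta^*(z))/r\to0$ in $L^2(ds)$. Since $\theta^*$ is $\sqrt5$-Lipschitz, the increments of $w$ lie in $\mathcal K$.

Extract a subsequence along which the second components converge at rational times. The one-sided bound on $\Delta e$ shows that the limit has one-sided limits everywhere, and it forces convergence wherever these agree. The remaining times are countable, so a further extraction gives convergence everywhere. The same bound excludes upward jumps.

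*The equation.* By Lemma 1(b), $(u,\eta)$ is a linear combination of the columns of some limit matrix at $q(s)$. Take the same combination of the approximating columns, with the last argument frozen at a grid value $e_0\to e(s)$. Call the resulting function of $v$ by $(X,X')\in\mathbb R^N\times\mathbb R$.

The field $X$ is a fixed linear combination of members of $\mathcal X_k$, each $(C/r)$-Lipschitz on the window. Lemma 1(a) and $\mathcal L=E-2Q$ give

$$\Big|\frac rh\langle X,\nabla\mathcal L\rangle-X'\Big|\le C\Big|\frac{E-\bar e}h-e_0\Big|+C\frac Qh.$$

Apply Lemma 4 to the subwindow corresponding to $[s,s']$, divide by $r$, and pass to the limit using (15) and dominated convergence. With $\omega=\sup_{[s,s']}\|q-q(s)\|$, this yields

$$\Big|\Big\langle u,A\frac{w(s')-w(s)}{s'-s}\Big\rangle+\alpha\eta\Big|\le C\|u\|\limsup H_k^{-1/2}+C'\big(\omega+(s'-s)^\beta\big),$$

where $C'$ does not depend on $s'$. Let $s'\downarrow s$. ∎

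**Lemma 6 (Descent over long windows).** There is a constant $H$ such that $H_k\le H$ for all large $k$, uniformly over good runs.

*Proof.* Otherwise there are windows with $k\to\infty$, $H_k\to\infty$ and equality in (13). By (12), their durations $\tau$ tend to infinity. Put

$$h_0=H_k\Theta(1+\tau)^\beta+c_1\frac{\|\Delta v\|^2}{1+\tau}=\Delta E+2c_1\frac{\|\Delta v\|^2}{1+\tau}.\tag{16}$$

Then $|\Delta E|\le h_0$ and $\Theta\le h_0\le C$. Applying (13) to $[i,j]$ and $[j,l]$ gives

$$|E(v^j)-E(v^i)|\le2h_0,\qquad\|v^j-v^i\|^2\le3h_0(1+\tau)/c_1.$$

Take $\bar v=v^i$, $\bar e=E(v^i)$, $h=Mh_0$ and $r=\sqrt{\tau h}$, where $M$ is a large constant, and round these to $\mathcal P_k$. The rounding error is at most $k^{-2}=o(\min\{h,r\})$.

Lemma 5 applies with $\alpha=1$, and the right side of (14) is zero. Lemma 2 therefore gives

$$e(1)-e(0)+c_0\|w(1)-w(0)\|^2\le0.$$

But dividing (16) by $h$ gives

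$$e(1)-e(0)+2c_1\|w(1)-w(0)\|^2=1/M>0.$$

This contradicts $2c_1\le c_0$. ∎

**Lemma 7 (The gap falls below the signal).** Fix $c_*\in\mathcal C$ and $\epsilon>0$, and put $\phi_j=E(v^j)-c_*$.

(a) If $i$ is large enough, uniformly over good runs, then $\phi_i\le2\epsilon m_i$ implies $\phi_j\le5\epsilon m_j$ for all later $j$ in the run.

(b) On an infinite good run, $\phi_j\to0$ implies $\phi_j=o(m_j)$.

*Proof.* We first prove a claim. Let $i$ be large, and let $|\phi_i|$ be small but at least $\epsilon m_i$. Then, unless the run ends first, $\phi$ falls to $\phi_i-|\phi_i|/2$ or below by index $2i$. Until then it stays at most $\phi_i+|\phi_i|/2$.

Take $k=i$ and the longest window of duration $\tau\le\delta/|\phi_i|$, with $\delta\le\epsilon s_0$. For a small constant $\delta$ and large $i$,

$$H\Theta(1+\tau)^\beta\le Hm_i(m_i+\delta/\epsilon)^\beta\le|\phi_i|/2.$$

So Lemma 6 gives the upper bound in the claim.

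If the claim fails, there are such windows with $i\to\infty$, $\phi_i\to0$ and $\tau|\phi_i|\to\delta$, on which $|\phi_j-\phi_i|\le|\phi_i|/2$. For any $\kappa\in(0,1/4)$, Lemma 5 applies with

$$\pi=(0,c_*,2R,1/\nu),\qquad\nu=\lceil\kappa/|\phi_i|\rceil.$$

After one extraction, the limit path for every $\kappa$ is $(w,\kappa\hat e)$, where $|\hat e|\ge1/2$.

The sets $S^j_\pi$ have Hausdorff limits as $\nu\to\infty$, because their distance functions are definable in $1/\nu$. Hence the limit layers do not depend on $\kappa$.

Fix a continuity point $s<1$. The points $(w(s),\kappa\hat e(s))$ fill a vertical segment, so uncountably many of them lie in one layer. For some $\kappa$, the tangent cone of that layer at this point contains $(0,1)$ or $(0,-1)$. This contradicts (14) and proves the claim.

For (a), call an index $i$ *marked* if $\phi_i\le2\epsilon m_i$. If $\phi_i<\epsilon m_i$, then the next index is marked by (10). If $\epsilon m_i\le\phi_i\le2\epsilon m_i$, the claim gives a later marked index at most $2i$, unless the run ends first. In between, $\phi_j\le3\epsilon m_i\le5\epsilon m_j$, since $p<1/2$. Induction proves (a).

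For (b), suppose $\phi_i\le-\epsilon m_i$ at a late index. Repeating the claim keeps $\phi$ below $\phi_i$ along an infinite subsequence, contradicting $\phi\to0$. While $\phi_i\ge\epsilon m_i$, each application of the claim multiplies $\phi_i/m_i$ by at most $2^{p-1}<1$. So a late marked index is reached and (a) applies. Since $\epsilon$ is arbitrary, (b) follows. ∎

**Lemma 8 (Slow motion).** Fix $c_*\in\mathcal C$. Consider windows with $k\to\infty$ on which $E-c_*=o(m_k)$ uniformly, parametrized by $s=\sum\lambda_j\mu_j$. A subsequence converges uniformly to a continuous path $w:[0,\bar s]\to B$ along which $F$ is nonincreasing. If $\bar s>0$ and $F\circ w$ is constant, then the $z$-component of $w(0)$ is stationary.

*Proof.* Here $\Delta s\asymp mt$, so Lemma 6 gives $\|\Delta v\|^2\le C\Delta s^{1+\beta}+o(1)$. This yields the convergent subsequence.

Assume $\bar s>0$. By (10), $\sum\lambda_jg(v^j)^2\to0$. Thus $\sum\lambda_jQ(v^j)\to0$, and $w$ lies in $\{g=0,\ E=c_*\}$. In particular, its increments lie in $\mathcal K$.

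Let $X$ be a fixed test field of the third kind. By (2), $\sum\lambda_j\langle X,\nabla\mathcal L\rangle\to0$. Lemmas 4 and 6 then give

$$\langle X(w(s)),A(w(s')-w(s))\rangle+\int_s^{s'}\langle X,\nabla F\rangle\circ w=O\big((s'-s)^{1+\beta}\big).$$

So (6) holds with $u=X(w(s))$ and $\eta=\langle u,\nabla F(w(s))\rangle$. By density, these vectors $u$ span the finite-dimensional space of values at $w(s)$ of admissible fields. By linearity, (6) holds on that whole space.

Now apply Lemma 2 to $(w,F\circ w)$, using the graphs of $F$ over the pieces in $(*)$. It shows that $F\circ w$ is nonincreasing, and that $w$ is constant if $F\circ w$ is. In the latter case (6) says $\langle u,\nabla F\rangle=0$ for every admissible value $u$, which is stationarity. ∎

**Crossing argument.** Let $F_1<F_2$, where $F_1$ is not a stationary value on $B$. An *upcrossing* is a stretch $[i,l]$ of a good run with

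$$F(v^{i-1})<F_1\le F(v^j)\quad(i\le j\le l),\qquad F(v^l)\ge F_2.$$

There is no sequence of upcrossings with $i\to\infty$ and $\max_j|E(v^j)-c_*|/m_j\to0$.

To see this, truncate each stretch at duration $s_0/m_i$ and apply Lemma 8. The limit path starts at level $F_1$, stays at or above it, and has nonincreasing $F$. So $F$ is constant on it and never reaches $F_2$. Hence the stretches really were truncated, and $\bar s>0$. Lemma 8 then makes $F_1$ a stationary value, a contradiction.

**Proof of Theorem 1.** Take a union over integer radii $R$. By Lemma 3 we have consensus, and it suffices to treat an infinite good run.

First use windows of duration about one, without rescaling. By (10) and (11), they have uniform subsequential limits satisfying

$$E(w(s'))-E(w(s))+C^{-1}\int_s^{s'}g(w)^2\le0.$$

Apply the crossing argument to these limits, with $E$ in place of $F$ and the finite set $\mathcal C$ in place of the stationary values. It shows that $E(v^k)$ converges. Then $E$ is constant on every limit path, so $g(v^k)\to0$ and the limit $c_*$ belongs to $\mathcal C$.

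By (4), part 1 holds and $P(z^k)\to c_*$. Lemma 7(b) gives $E(v^k)-c_*=o(\mu_k)$. When $c_*=0$, we have $\|\nabla_yG(z^k)\|^2\le CE(v^k)$, which completes part 2.

Suppose $F(z^k)$ does not converge. By Proposition 1(c), we can choose $F_1<F_2$ strictly between its lower and upper limits, with $F_1$ not a stationary value. There are then infinitely many upcrossings, which is impossible. So $F(z^k)$ converges.

For any cluster point, start windows of duration about $s_0/m_k$ along a subsequence approaching it. The limit path has $\bar s>0$ and constant $F$, so Lemma 8 proves part 3.

Finally, $v^{k+1}-v^k\to0$, so the set of cluster points is connected. If it is finite, it is a single point. ∎

**Proof of Theorem 2.** Put $F_2=2+\max_{\|z\|\le R_0}F$. By (4), $E=0$ exactly when $z\in Z$ and $\theta=y$. So $\{E=0,\ F\le F_2\}$ is bounded. Choose $R$ such that this set and all permitted starting points lie in the ball of radius $R-1$. Choose $F_1\in(F_2-1,F_2)$ that is not a stationary value on $B$.

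By Lemma 3, the trajectory is good before $T$ with probability $1-O(1/k_0)$. We claim that on this event, for large $k_*$ and small $\delta$, we have $T=\infty$ and $E(v^k)\le m_k$ throughout. Theorem 1 then gives the result.

Otherwise take counterexamples with $k_0\to\infty$ and $\delta\to0$. Initially $E=2P(z^0)\le C\delta m_{k_0}$. Since $E\ge0$, Lemma 7(a) with $c_*=0$ gives

$$\sup_{k_0\le j<T}|E(v^j)|/m_j\to0.$$

So the counterexamples must have $T<\infty$. Then $\|v^{T-1}\|\to R$ and $E(v^{T-1})\to0$, which forces $F(v^{T-1})>F_2$ eventually. The runs start below $F_1$, so they contain upcrossings. This contradicts the crossing argument. ∎

## C Proof of Theorem 3

Take scalar $x,y$ and

$$F=\tfrac12x^2,\qquad G=\tfrac12y^2+\tfrac{\epsilon_0}2\varrho(x,y)\,xy^2,\qquad g(z;\zeta)=G(z)+\zeta y.$$

Here $\zeta=\pm1$ is uniform, and the same sample is used at $y$ and at $\theta$. The cutoff $\varrho$ is semialgebraic, $C^3$, compactly supported and equal to one near the origin. For small $\epsilon_0>0$, $G$ is strongly convex in $y$ and we may take $L=2$.

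Since $\nabla_yP=\nabla_yG(x,y)-\nabla_yG(x,\theta^*)$, every critical point of $P$ lies in $Z=\{y=0\}$. By Proposition 1(b), the origin is the only stationary point. The conclusion of Theorem 1 would therefore give $v^k\to0$.

The pair $(y,\theta)$ follows a linear recursion with bounded input and matrix

$$\begin{pmatrix}c(1-1/\gamma)&c/\gamma\\-1/\gamma&1+1/\gamma\end{pmatrix}.$$

This matrix has determinant $c$ and positive trace. The recursion thus has a quadratic Lyapunov function, and $(y,\theta)$ is bounded. The variable $x$ has bounded input too, and when $|x|$ is large it is simply multiplied by $1-c\lambda_k\mu_k$. So all iterates are bounded.

**Case $a+p>1$.** The product $\prod_k(1-c\lambda_k\mu_k)$ is positive. From a large initial value, $x^k$ converges to a nonzero limit.

**Case $p\ge a$ and $a+p\le1$.** Here $a\le1/2$, so $S=\sum_{k\le K}\lambda_k^2\to\infty$ as $K\to\infty$. Work on the event $v^k\to0$. Put $u=y-\theta$ and $h=1+\epsilon_0x\to1$. Eventually,

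$$\begin{aligned}
x^+&=x-c\lambda\big(\mu x+\tfrac{\epsilon_0}2(y^2-\theta^2)\big),\\
y^+&=y-c\lambda(hy-u/\gamma+\zeta),\\
\theta^+&=\theta-\lambda(h\theta-u/\gamma+\zeta).
\end{aligned}$$

Write $[\,\cdot\,]=\sum_{k\le K}\lambda_k(\cdot)$. By the martingale strong law, sums of $\lambda_k\zeta_k$ with bounded predictable coefficients are $o(S)$ almost surely. Telescoping the quadratic Lyapunov function gives $[y^2+\theta^2]=O(S)$. Thus replacing $h$ by $1$ in quadratic sums costs $o(S)$.

Telescoping $x$ and using $\mu_k\le\lambda_k$ gives $[y^2-\theta^2]=o(S)$. The variable $\omega=y/c-\theta$ satisfies $\omega^+=\omega-\lambda hu$, so telescoping $\omega^2$ gives $[u\omega]=o(S)$. The identity

$$(1-c)(y^2-\theta^2)=2cu\omega-(1+c)u^2$$

now yields $[u^2]=o(S)$.

Finally, the increment of the bounded quantity $y^2/c-\theta^2$ is

$$-2\lambda\big(h(y^2-\theta^2)-u^2/\gamma+\zeta u\big)-(1-c+o(1))\lambda^2.$$

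Summing gives $(1-c)S=o(S)$, which is impossible. Hence the event $v^k\to0$ has probability zero. ∎
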